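# Sharp Conditions under Which an Accurate Truncation Yields Accurate Markov Chain Equilibrium Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The equilibrium reward of a Markov chain on an infinite state space is commonly computed by truncation, and its gradient by differentiating the truncated model. Existing convergence theory for the gradient needs moment or Lyapunov conditions beyond those needed for the reward. We ask whether the accuracy of the truncation is by itself enough, and show that it is. For chains with bounded scores, each derivative costs at most one power of the number $n$ of states retained, however slowly the chain mixes. If the truncation error is uniformly $o(1/n)$, the truncated gradients converge exactly when the true gradient exists, and they then converge to it. This threshold is sharp: with an error of $O(1/n)$, they can have a non-zero limit although the equilibrium reward is constant. The proofs use a change of measure inequality that charges one factor per distinct state visited, rather than one per transition. We also obtain a posteriori error bounds whose Lyapunov inequalities do not involve the derivative of the transition matrix. The convergence results carry over to Markov jump processes.

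## 1 Introduction

Consider an irreducible Markov chain $X=(X_j:j\ge0)$ on a countably infinite set $S$, whose transition matrix $P(\theta)$ is indexed by a parameter $\theta$ in an open interval $\Theta$. If $X$ is positive recurrent with equilibrium distribution $\pi(\theta)$, a reward $r:S\to\mathbb R_+$ has equilibrium mean

$$
\alpha(\theta)=\sum_{x\in S}\pi(\theta,x)r(x)=\frac{\mathbb E_z^\theta\sum_{j<\tau}r(X_j)}{\mathbb E_z^\theta\tau}. \tag{1.1}
$$

Here $z$ is a fixed state and $\tau$ is the first return time to $z$. Ending the cycle as soon as $X$ leaves a finite set $A_n$ turns the ratio into a quantity $\alpha_n(\theta)$ that can be found by linear algebra. It converges to $\alpha(\theta)$ as $A_n\uparrow S$.

Mahdian and Glynn (2025) propose $\alpha_n'(\theta_0)$ as an approximation to $\alpha'(\theta_0)$. Assuming the likelihood ratio formula for the derivatives of the numerator and denominator in (1.1), they prove convergence when

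$$
\mathbb E_z^{\theta_0}\sum_{j<\tau}f(X_j)\sum_{k<j}\frac{|P'(\theta_0,X_k,X_{k+1})|}{P(\theta_0,X_k,X_{k+1})}<\infty \tag{1.2}
$$

for $f=r$ and $f\equiv1$. If the absolute scores $|P'|/P$ are bounded away from zero, this forces $\mathbb E_z^{\theta_0}\tau^2<\infty$. Their error bounds use two Lyapunov functions in addition to the one that controls $\alpha_n$. A related truncation method for reaction networks is due to Dürrenberger et al. (2019). The standard criteria for the existence of $\alpha'$ also ask for extra stability. Glynn and L'Ecuyer (1995) and Glynn and Olvera-Cravioto (2019) work with geometrically ergodic chains, while Rhee and Glynn (2023) use a second Lyapunov function whose drift controls the first.

We ask what can be said about $\alpha_n'$ if one knows only how fast the truncations themselves converge. For general approximating sequences, nothing can be said. It does not suffice that $\alpha_n$ is a rational function when $P(\cdot)$ is affine, since rational functions of degree $n$ can approximate $|\theta|$ with error $O(e^{-\sqrt n})$; see Newman (1964).

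Truncations turn out to be much more rigid. Suppose that the scores are bounded, in the sense of Assumption A below, and that $|A_n|=n$. Let $\epsilon_n(\theta)$ be the sum of the truncation errors in the numerator and denominator of (1.1). Our main result, Theorem 3, gives the following.

- If $\epsilon_n(\theta_0)=o(1/n)$, then $\alpha_n'(\theta_0)\to\alpha'(\theta_0)$ whenever the numerator and denominator are differentiable at $\theta_0$.
- If $\epsilon_n=o(1/n)$ uniformly in $\theta$, then $\alpha_n'(\theta_0)$ converges if and only if $\alpha'(\theta_0)$ exists.
- If $\sum_n\sup_\theta\epsilon_n(\theta)<\infty$, then $\alpha$ is continuously differentiable. If $\epsilon_n=O(n^{-s})$ uniformly, the error in the $k$th derivative is $O(n^{k-s})$ for $k<s$.
- If $\epsilon_n(\theta_0)$ decays exponentially, then $X$ is positive recurrent near $\theta_0$ and the derivatives converge exponentially fast there.

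None of these statements requires a moment of $\tau$ beyond the first. Theorem 4 shows that the $o(1/n)$ condition, the summability condition, the gradient rate $n^{1-s}$ and the exponential condition are all sharp.

The reason for this behavior is that sensitivity is controlled by the number of distinct states visited during a cycle, however long the cycle lasts. For finite chains, O'Cinneide (1993) bounded relative sensitivities by the total number of states. Thiede et al. (2015) refined this entry by entry, and Owen and Horowitz (2023) showed that only the perturbed states need be counted. These bounds give no information when infinitely many rows are perturbed by comparable amounts. Our Theorem 1 counts only the states that a path visits. Its proof uses the tree-valued chain of Anantharam and Tsoucas (1989), Broder (1989) and Aldous (1990). The passage from such bounds to smoothness follows the pattern of Bernstein's inverse theorem (see DeVore and Lorentz, 1993) and of Zygmund (1945). The positivity of the truncation error is what allows a hypothesis at the single point $\theta_0$.

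## 2 The Truncation Approximation and the Range of a Cycle

The following assumption is in force throughout.

**Assumption A.** For some integer $m\ge2$, the entries of $P(\cdot)$ are $m$ times continuously differentiable, and there is a function $\sigma:S\to\mathbb R_+$ such that

$$
|P^{(i)}(\theta,x,y)|\le\sigma(x)^iP(\theta,x,y),\qquad 1\le i\le m,\quad\theta\in\Theta,\quad x,y\in S. \tag{2.1}
$$

The function $\sigma$ may be unbounded. By *bounded scores* we mean that it can be taken constant. This is the case, for every $m$, when $P(\theta)=(1-\theta)P_0+\theta P_1$ randomizes between two policies and $\Theta$ is bounded away from $0$ and $1$.

Integrating (2.1) with $i=1$ gives

$$
e^{-\sigma(x)|h|}P(\theta,x,y)\le P(\theta+h,x,y)\le e^{\sigma(x)|h|}P(\theta,x,y). \tag{2.2}
$$

By dominated convergence, any sum of entries of one row can therefore be differentiated term by term, and it again satisfies (2.1) and (2.2). We measure the size of $B\subseteq S$ by

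$$
N(B)=\sum_{x\in B}\sigma(x).
$$

Let $A$ be a finite set containing $z$, and let $T$ be the first exit time from $A$. For $f:S\to\mathbb R_+$, put

$$
w(\theta,f)=\mathbb E_z^\theta\sum_{j<\tau}f(X_j),\qquad
w_A(\theta,f)=\mathbb E_z^\theta\sum_{j<\tau\wedge T}f(X_j),\qquad
\epsilon_A=w-w_A .
$$

We set $w_\emptyset=0$, and omit $f$ when it is fixed. We do not assume recurrence for every $\theta$, so $w$ may be infinite. With $\mathbf 1$ the constant function, $X$ is positive recurrent exactly when $w(\theta,\mathbf 1)<\infty$.

The truncation approximation is $\alpha_A(\theta)=w_A(\theta,r)/w_A(\theta,\mathbf 1)$. It is the equilibrium reward of the chain on $A$ in which transitions out of $A$ are redirected to $z$. If $\pi_A$ denotes the equilibrium distribution of that chain, then

$$
\epsilon_A(\theta,\mathbf 1)=\frac1{\pi(\theta,z)}-\frac1{\pi_A(\theta,z)},\qquad
\epsilon_A(\theta,r)=\frac{\alpha(\theta)}{\pi(\theta,z)}-\frac{\alpha_A(\theta)}{\pi_A(\theta,z)}. \tag{2.3}
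$$

Thus, at a fixed $\theta$ with $w(\theta,r+\mathbf 1)<\infty$, the error $\epsilon_A(\theta,r+\mathbf 1)$ has the same order as $|\alpha-\alpha_A|+|\pi(z)-\pi_A(z)|$.

Let $R_j=\{X_0,\dots,X_j\}$ be the range of $X$ at time $j$. For finite $B\subseteq S$, define

$$
\nu_\theta(B)=\mathbb E_z^\theta\sum_{j<\tau}f(X_j)I(R_j=B).
$$

Since $j<T$ if and only if $R_j\subseteq A$,

$$
w_A(\theta)=\sum_{B\subseteq A}\nu_\theta(B),\qquad \epsilon_A(\theta)=\sum_{B\not\subseteq A}\nu_\theta(B). \tag{2.4}
$$

By inclusion and exclusion, $\nu_\theta$ carries exactly the same information as the collection of all truncation approximations $w_A(\theta)$.

## 3 A General Perturbation Bound for Absorbing Markov Chains

Let $D$ be a finite set, let $\partial\notin D$, and put $D^+=D\cup\{\partial\}$. Let $K=(K(x,y):x\in D,\ y\in D^+)$ have probability vectors as rows, and suppose that $\partial$ can be reached from every state. Let $Y$ be the corresponding chain started at $o\in D$, with range $R_j^Y$, and let $\zeta$ be the time at which it hits $\partial$. For $f:D\to\mathbb R_+$, put

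$$
u(K)=\mathbb E\sum_{j<\zeta}f(Y_j).
$$

Let $\hat K$ be another such matrix with the same zero entries. On the positive entries, set $L(x,y)=\hat K(x,y)/K(x,y)$, and put

$$
d(x)=\log\max_yL(x,y)-\log\min_yL(x,y),\qquad d(B)=\sum_{x\in B}d(x).
$$

**Theorem 1.** *With expectations taken under $K$,*

$$
\mathbb E\sum_{j<\zeta}f(Y_j)e^{-d(R_j^Y)}\ \le\ u(\hat K)\ \le\ \mathbb E\sum_{j<\zeta}f(Y_j)e^{d(R_j^Y)} .
$$

*Proof.* Extend both matrices to $D^+$ by setting $K(\partial,o)=\hat K(\partial,o)=1$. A *tree with root $y$* assigns to each $x\in D^+-\{y\}$ one outgoing edge of positive probability, in such a way that following edges always leads to $y$. Let $\mathcal T_y$ be the set of these trees. Write $K(\psi)$, $\hat K(\psi)$ and $L(\psi)$ for the products of the corresponding entries over the edges of a tree $\psi$. Put $Z=\sum_{\phi\in\mathcal T_\partial}K(\phi)>0$, and define $\hat Z$ likewise.

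Consider the following chain on trees. The root moves according to $K$. When it moves from $x$ to $y$, the edge $x\to y$ is added and then the edge out of $y$ is deleted.

The weights $K(\psi)$ are invariant for this chain. To see this, fix $\psi\in\mathcal T_y$ and add an edge $y\to y'$ of positive probability. This creates exactly one cycle, which passes through $y$. Deleting the edge $x\to y$ of that cycle leaves a tree $\psi'\in\mathcal T_x$ from which $\psi$ is reached in one step. Every predecessor of $\psi$ arises in this way from exactly one $y'$, and

$$
K(\psi')K(x,y)=K(\psi)K(y,y').
$$

Summing over $y'$ proves invariance.

Partition the transition matrix $\Gamma$ of the tree chain, and the row vector $\kappa$ of weights, according to whether the root is $\partial$ (index 0) or lies in $D$ (index 1). Invariance gives $\kappa_1=\kappa_0\Gamma_{01}+\kappa_1\Gamma_{11}$. Because the root eventually reaches $\partial$, we have $\Gamma_{11}^n\to0$, and so $\kappa_1=\kappa_0\Gamma_{01}\sum_{n\ge0}\Gamma_{11}^n$.

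Now let $\Phi$ be independent of $Y$, with law $K(\phi)/Z$ on $\mathcal T_\partial$. Let $\Psi_j$ be obtained from $\Phi$ by moving the root along $\partial,Y_0,\dots,Y_j$. The last identity says that

$$
\mathbb E\sum_{j<\zeta}I(\Psi_j=\psi)=\frac{K(\psi)}Z \tag{3.1}
$$

for every tree $\psi$ with root in $D$. Apply (3.1) first to $\hat K$ and then to $K$. Since $\hat Z/Z=\mathbb EL(\Phi)$,

$$
u(\hat K)=\sum_{y\in D}f(y)\sum_{\psi\in\mathcal T_y}\frac{\hat K(\psi)}{\hat Z}
=\frac{\mathbb E\sum_{j<\zeta}f(Y_j)L(\Psi_j)}{\mathbb EL(\Phi)} . \tag{3.2}
$$

Fix $j<\zeta$. The trees $\Psi_j$ and $\Phi$ have the same outgoing edge at every state of $D-R_j^Y$, and the edge $\partial\to o$ of $\Psi_j$ has $L=1$. Each $x\in R_j^Y-\{Y_j\}$ has an outgoing edge in both trees, so it contributes to $L(\Psi_j)/L(\Phi)$ a factor in $[e^{-d(x)},e^{d(x)}]$. The state $x=Y_j$ has an outgoing edge only in $\Phi$. Its factor lies in the same interval, because $\min_yL(x,y)\le1\le\max_yL(x,y)$. Hence

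$$
e^{-d(R_j^Y)}L(\Phi)\le L(\Psi_j)\le e^{d(R_j^Y)}L(\Phi).
$$

Substitute this into (3.2). By the independence of $\Phi$ and $Y$, the factor $\mathbb EL(\Phi)$ cancels. ∎

**Remark 1.** Replacing $R_j^Y$ by $D$ gives a bound of the kind proved by O'Cinneide (1993) and Owen and Horowitz (2023), with one factor for each perturbed state, visited or not. The usual likelihood ratio identity gives one factor for each visit. Theorem 1 charges nothing for unvisited states and nothing for repeat visits.

We also need the counterpart for derivatives. Put

$$
c_k=\sum_{l=1}^k2^l\sum_{\substack{i_1+\dots+i_l=k\\ i_1,\dots,i_l\ge1}}\frac{k!}{i_1!\cdots i_l!},
$$

so that $c_1=2$ and $c_2=10$.

**Proposition 1.** *Suppose that $K(\theta)$ satisfies Assumption A for $x\in D$ and $y\in D^+$. Then, for $1\le k\le m$,*

$$
\Big|\frac{d^k}{d\theta^k}u(K(\theta))\Big|\le c_k\,\mathbb E^\theta\sum_{j<\zeta}f(Y_j)N(R_j^Y)^k .
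$$

*Proof.* In matrix products we restrict $K$ to $D\times D$. Let $G=(I-K)^{-1}$, and set $G(\partial,y)=0$. Then $H(x,y)=G(x,y)/G(y,y)$ is the probability, starting from $x$, of being at $y$ at some time $j\ge0$ before absorption.

Fix $x,y\in D$ and put $g=G(\cdot,y)$. The strong Markov property gives $g(x')\ge H(x',x)g(x)$. The probability of never returning to $x$ is $1/G(x,x)$, so

$$
\sum_{x'\in D^+}K(x,x')\,(g(x)-g(x'))^+\le g(x)\sum_{x'\in D^+}K(x,x')(1-H(x',x))=\frac{g(x)}{G(x,x)} .
$$

Since $Kg\le g$, the same bound holds with $(g(x')-g(x))^+$ on the left. The rows of $K^{(i)}$ sum to zero over $D^+$. Therefore

$$
|(K^{(i)}G)(x,y)|=\Big|\sum_{x'\in D^+}K^{(i)}(x,x')(g(x')-g(x))\Big|\le2\sigma(x)^i\,\frac{G(x,y)}{G(x,x)} . \tag{3.3}
$$

This one-row estimate is a close relative of Theorem 2 of Thiede et al. (2015).

Repeated differentiation of $G$ gives

$$
G^{(k)}=\sum_{l=1}^k\ \sum_{\substack{i_1+\dots+i_l=k\\ i_1,\dots,i_l\ge1}}\frac{k!}{i_1!\cdots i_l!}\,G\,(K^{(i_1)}G)\cdots(K^{(i_l)}G).
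$$

By (3.3), the $o$th entry of $G(K^{(i_1)}G)\cdots(K^{(i_l)}G)f$ has absolute value at most

$$
2^l\sum_{x_1,\dots,x_l\in D}\sigma(x_1)^{i_1}\cdots\sigma(x_l)^{i_l}\,H(o,x_1)H(x_1,x_2)\cdots H(x_{l-1},x_l)\,(Gf)(x_l).
$$

By the strong Markov property, $H(o,x_1)\cdots H(x_{l-1},x_l)(Gf)(x_l)$ is the expected reward collected from the first time at which $x_1,\dots,x_l$ have been visited in that order. It is therefore at most

$$
\mathbb E^\theta\sum_{j<\zeta}f(Y_j)I(x_1,\dots,x_l\in R_j^Y).
$$

Sum over $x_1,\dots,x_l$ and use $\sum_{x\in B}\sigma(x)^i\le N(B)^i$. ∎

## 4 Error Bounds for the Truncation Approximations

The difference between two truncation approximations is itself the expected reward of an absorbing chain, so Section 3 applies to it. Fix $f\ge0$, and put

$$
M_A(B)=N(B)+N(A\cap B)\le2N(B).
$$

**Proposition 2.** *Let $A\subseteq A'$ be finite sets, where $z\in A'$ and $A$ is empty or contains $z$. Put $\Delta=w_{A'}-w_A$ and $\mathcal B=\{B:B\subseteq A',\ B\not\subseteq A\}$. For $\theta,\theta+h\in\Theta$ and $1\le k\le m$,*

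$$
\sum_{B\in\mathcal B}\nu_\theta(B)e^{-2|h|M_A(B)}\le\Delta(\theta+h)\le\sum_{B\in\mathcal B}\nu_\theta(B)e^{2|h|M_A(B)}, \tag{4.1}
$$

$$
|\Delta^{(k)}(\theta)|\le c_k\sum_{B\in\mathcal B}\nu_\theta(B)M_A(B)^k. \tag{4.2}
$$

*Proof.* Start $X$ at $z$ and let $Y_j=(X_j,I(R_j\not\subseteq A))$. Send $Y$ to $\partial$ when $X$ returns to $z$ or leaves $A'$. Then $Y$ is an absorbing chain on $D=(A\times\{0\})\cup(A'\times\{1\})$. Give $(x,1)$ the reward $f(x)$ and $(x,0)$ the reward $0$. By (2.4), the expected total reward is $\Delta$.

The rows of this chain are rows of $P(\theta)$ with some entries added together. They therefore satisfy Assumption A with $\sigma(x,i)=\sigma(x)$. By (2.2), the matrices at $\theta$ and $\theta+h$ have $d(x,i)\le2|h|\sigma(x)$. Finally,

$$
R_j^Y\subseteq((R_j\cap A)\times\{0\})\cup(R_j\times\{1\}),
$$

so $N(R_j^Y)\le M_A(R_j)$. Theorem 1 gives (4.1), and Proposition 1 gives (4.2). ∎

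From now on, $A_1\subseteq A_2\subseteq\cdots$ are finite sets containing $z$ whose union is $S$. We write $w_n$, $\epsilon_n$ and $\alpha_n$ for the corresponding quantities.

**Theorem 2.** *Suppose that $w(\theta_0)<\infty$, and write $\nu=\nu_{\theta_0}$.*

*(a) For $\theta_0+h\in\Theta$,*

$$
\sum_B\nu(B)e^{-2|h|N(B)}\le w(\theta_0+h)\le\sum_B\nu(B)e^{2|h|N(B)}.
$$

*(b) Suppose that*

$$
\mathbb E_z^{\theta_0}\sum_{j<\tau}f(X_j)N(R_j)<\infty. \tag{4.3}
$$

*Then $w_n'(\theta_0)$ converges to a limit $\gamma$ that does not depend on $(A_n)$. For every finite $A\ni z$,*

$$
|\gamma-w_A'(\theta_0)|\le\mu_A:=2\sum_{B\not\subseteq A}\nu(B)M_A(B). \tag{4.4}
$$

*If $w$ is differentiable at $\theta_0$, then $w'(\theta_0)=\gamma$.*

*(c) If $\sum_B\nu(B)e^{cN(B)}<\infty$ for some $c>0$, then $w$ is finite for $|\theta-\theta_0|\le c/2$ and is differentiable at $\theta_0$.*

*Proof.* Letting $A'\uparrow S$ in (4.1), monotone convergence gives

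$$
\sum_{B\not\subseteq A}\nu(B)e^{-2|h|M_A(B)}\le\epsilon_A(\theta_0+h)\le\sum_{B\not\subseteq A}\nu(B)e^{2|h|M_A(B)}. \tag{4.5}
$$

Part (a) is the case $A=\emptyset$.

Under (4.3), $\mu_{A_n}\le4\sum_{B\not\subseteq A_n}\nu(B)N(B)\to0$. By (4.2), $|w_{A'}'(\theta_0)-w_A'(\theta_0)|\le\mu_A$ whenever $A\subseteq A'$. Hence $w_n'(\theta_0)$ is a Cauchy sequence. Every finite set lies in $A_n$ for large $n$, so the limit satisfies (4.4), and (4.4) determines it uniquely.

The lower bound in (4.5) gives $\epsilon_A(\theta_0+h)\ge\epsilon_A(\theta_0)-|h|\mu_A$. Since $w=w_A+\epsilon_A$ and $w_A$ is differentiable,

$$
\liminf_{h\to0}\frac{w(\theta_0+h)-w(\theta_0)-h\gamma}{|h|}\ge-2\mu_A .
$$

Letting $A\uparrow S$ shows that this lower limit is non-negative. As $h$ may have either sign, a derivative of $w$ at $\theta_0$ must equal $\gamma$. This proves (b).

In (c), finiteness follows from (a). The upper bound in (4.5) and dominated convergence show that the corresponding upper limit is at most $2\mu_A$ for every $A$. It is therefore at most zero. ∎

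**Remark 2.** Condition (4.3) counts each visited state once, whereas (1.2) counts each transition. If $\sigma$ is constant and the absolute scores are bounded away from zero, (1.2) implies (4.3). For bounded $\sigma$ and $f$, an exponential moment of $\tau$ implies the hypothesis of (c). Section 7.1 gives a chain that satisfies this hypothesis and violates (1.2).

We next make (4.4) computable. Suppose that $v\ge0$ and $V>0$ are functions on $S-\{z\}$ such that, for $x\ne z$,

$$
\sum_{y\ne z}P(\theta_0,x,y)v(y)\le v(x)-f(x),\qquad\sum_{y\ne z}P(\theta_0,x,y)V(y)\le V(x). \tag{4.6}
$$

Put $\xi_A(g)=\mathbb E_z^{\theta_0}[g(X_T);T<\tau]$. This equals $w_A(\theta_0,P(\theta_0)(gI_{A^c}))$, so it comes from the same linear system as the approximation itself.

**Proposition 3.** *If the right-hand side below is finite, then $w(\theta_0)<\infty$, condition (4.3) holds, and*

$$
|\gamma-w_A'(\theta_0)|\le4N(A)\,\xi_A(v)+2\,\xi_A(V)\sum_{x\notin A}\sigma(x)\frac{v(x)}{V(x)} . \tag{4.7}
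$$

*Suppose also that $v>0$, $\inf_x\sigma(x)>0$ and $C_0=\sum_{y\ne z}P(\theta_0,z,y)V(y)<\infty$. Then the bound tends to zero along $A_n=\{z\}\cup\{x:v(x)>V(x)/n\}$.*

*Proof.* By (4.6) and optional stopping, the expected reward from $x\neq z$ until $\tau$ is at most $v(x)$. Likewise, the probability of reaching $x$ from $y\ne z$ before $\tau$ is at most $V(y)/V(x)$. Hence $\epsilon_A(\theta_0)\le\xi_A(v)$ and, for $x\notin A$,

$$
\sum_{B\ni x}\nu(B)=\mathbb P_z^{\theta_0}(X\text{ visits }x\text{ before }\tau)\ \mathbb E_x^{\theta_0}\sum_{j<\tau}f(X_j)\le\xi_A(V)\frac{v(x)}{V(x)}.
$$

Since $N(B)\le M_A(B)\le2N(A)+N(B-A)$, this gives (4.3), and then (4.7) follows from (4.4).

The sets $A_n$ are finite because $\sum_{x\neq z}v(x)/V(x)<\infty$, and they exhaust $S$ because $v>0$. Optional stopping gives $\xi_{A_n}(V)\le C_0$, so $\xi_{A_n}(v)\le C_0/n$. Finally, by dominated convergence,

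$$
\frac{N(A_n)}n\le\frac{\sigma(z)}n+\sum_{x\ne z}\sigma(x)\min\Big(\frac1n,\frac{v(x)}{V(x)}\Big)\to0 .
$$

Both terms of (4.7) therefore tend to zero. ∎

When $w(\cdot,r)$ and $w(\cdot,\mathbf 1)$ are differentiable at $\theta_0$, the bounds (4.7) yield an interval for $\alpha'(\theta_0)$ through the quotient rule, as in Section 5 of Mahdian and Glynn (2025).

## 5 Convergence of the Derivatives

We now use only the rate of convergence of one sequence of truncations. Put $A_0=\emptyset$, $N_n=N(A_n)$ and $\Delta_n=w_n-w_{n-1}$. For every $f\ge0$, Proposition 2 gives

$$
\Delta_n(\theta+h,f)\le e^{4|h|N_n}\Delta_n(\theta,f),\qquad|\Delta_n^{(k)}(\theta,f)|\le2^kc_kN_n^k\,\Delta_n(\theta,f). \tag{5.1}
$$

We assume that $N_n\to\infty$; if $N(S)<\infty$, Theorem 2 already gives existence of the gradient and convergence to it. In the rest of the paper, $\epsilon_n(\theta)$ and $\Delta_n(\theta)$ without a reward argument refer to $f=r+\mathbf 1$.

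**Theorem 3.**

*(a) Suppose that $N_{n+1}\epsilon_n(\theta_0)\to0$. If $\alpha$ and $\pi(\cdot,z)$ are defined near $\theta_0$ and differentiable at $\theta_0$, then $\alpha_n'(\theta_0)\to\alpha'(\theta_0)$.*

*(b) Suppose that $N_{n+1}\sup_\theta\epsilon_n(\theta)\to0$. Then $\alpha_n'(\theta_0)$ has a finite limit if and only if $\alpha$ is differentiable at $\theta_0$, in which case the limit is $\alpha'(\theta_0)$.*

*(c) Let $1\le k\le m$, and suppose that*

$$
t_n(\theta)=\sum_{i>n}N_i^k\Delta_i(\theta)\to0
$$

*uniformly in $\theta$. Then $\alpha$ is $k$ times continuously differentiable, and $\alpha^{(k)}-\alpha_n^{(k)}=O(t_n)$ uniformly on compact sets.*

*(d) Suppose that $\epsilon_n(\theta_0)=O(e^{-cN_{n+1}})$ for some $c>0$. Then, on $\{\theta\in\Theta:|\theta-\theta_0|<c/8\}$, the chain is positive recurrent and (c) applies for each $k\le m$, with $t_n=O(e^{-cN_{n+1}/4})$.*

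*Proof.* Let $f$ be $r$ or $\mathbf 1$, so that $\epsilon_n(\theta,f)\le\epsilon_n(\theta)$ and $\Delta_n(\theta,f)\le\Delta_n(\theta)$.

We first show that, under the hypothesis of (a) or (b), $w_n$ is nearly linear on the scale $1/N_n$. Summation by parts gives

$$
\sum_{i=1}^nN_i^2\Delta_i(\theta_0)\le\sum_{i=0}^{n-1}(N_{i+1}^2-N_i^2)\epsilon_i(\theta_0)\le2\sum_{i=0}^{n-1}(N_{i+1}-N_i)\,N_{i+1}\epsilon_i(\theta_0)=o(N_n).
$$

For $i\le n$ and $|\theta-\theta_0|\le1/N_n$, (5.1) gives $|\Delta_i''(\theta,f)|\le40e^4N_i^2\Delta_i(\theta_0)$. By Taylor's theorem, there are numbers $\eta_n\to0$ such that, for large $n$,

$$
|w_n(\theta_0+h,f)-w_n(\theta_0,f)-hw_n'(\theta_0,f)|\le\eta_n|h|,\qquad|h|\le1/N_n . \tag{5.2}
$$

(a) The functions $w(\cdot,\mathbf 1)=1/\pi(\cdot,z)$ and $w(\cdot,r)=\alpha/\pi(\cdot,z)$ are differentiable at $\theta_0$. Since $w\ge w_n$ at every parameter value,

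$$
w(\theta_0+h,f)-w(\theta_0,f)\ge w_n(\theta_0+h,f)-w_n(\theta_0,f)-\epsilon_n(\theta_0).
$$

Taking $h=\pm1/N_n$ and using (5.2), we obtain

$$
\pm w_n'(\theta_0,f)\le N_n\big(w(\theta_0\pm1/N_n,f)-w(\theta_0,f)\big)+\eta_n+N_n\epsilon_n(\theta_0).
$$

The right-hand side tends to $\pm w'(\theta_0,f)$. Thus $w_n'(\theta_0,f)\to w'(\theta_0,f)$, and the quotient rule finishes the argument.

(b) Here $w_n\to w$ uniformly, so $w(\cdot,f)$ is finite and continuous. By (5.2), for $1/N_{n+1}\le|h|\le1/N_n$,

$$
\Big|\frac{w(\theta_0+h,f)-w(\theta_0,f)}h-w_n'(\theta_0,f)\Big|\le\eta_n+N_{n+1}\sup_\theta\epsilon_n(\theta)\to0. \tag{5.3}
$$

These ranges of $h$ are non-empty and cover a punctured neighborhood of $0$. By linearity, (5.3) holds up to a constant factor for $g=r-\alpha(\theta_0)\mathbf 1$. Hence $w_n'(\theta_0,g)\to\ell$ if and only if $w(\cdot,g)$ has derivative $\ell$ at $\theta_0$. Because

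$$
w(\theta,g)=(\alpha(\theta)-\alpha(\theta_0))\,w(\theta,\mathbf 1),
$$

the latter holds if and only if $\alpha$ has derivative $\ell/w(\theta_0,\mathbf 1)$ at $\theta_0$. On the other hand,

$$
w_n(\theta_0,\mathbf 1)\,\alpha_n'(\theta_0)=w_n'(\theta_0,g)+(\alpha(\theta_0)-\alpha_n(\theta_0))\,w_n'(\theta_0,\mathbf 1).
$$

By (2.3) and (5.1), the last term is $O(N_n\epsilon_n(\theta_0))$, which tends to zero. This proves (b).

(c) By (5.1), the series $w(\cdot,f)=\sum_i\Delta_i(\cdot,f)$ and its first $k$ termwise derivatives converge uniformly. Once $N_n\ge1$, their remainders after $n$ terms are $O(t_n)$. So $w(\cdot,f)$ is $k$ times continuously differentiable.

The derivative $\alpha_n^{(k)}$ is a fixed polynomial in $1/w_n(\cdot,\mathbf 1)$ and the derivatives of orders $0,\dots,k$ of $w_n(\cdot,r)$ and $w_n(\cdot,\mathbf 1)$. Since $w_n(\cdot,\mathbf 1)\ge1$, these arguments are bounded on compact sets and lie within $O(t_n)$ of their limits. The claim follows.

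(d) Given $t>0$, let $l$ be the first index with $N_l\ge t$. Then

$$
\sum_{i:N_i\ge t}\Delta_i(\theta_0)=\epsilon_{l-1}(\theta_0)=O(e^{-ct}).
$$

It follows that $C=\sum_iN_i^ke^{3cN_i/4}\Delta_i(\theta_0)$ is finite. For $|\theta-\theta_0|<c/8$, (5.1) gives

$$
t_n(\theta)\le\sum_{i>n}N_i^ke^{cN_i/2}\Delta_i(\theta_0)\le Ce^{-cN_{n+1}/4}.
$$

In particular $w(\theta,\mathbf 1)<\infty$, which is positive recurrence. ∎

**Remark 3.** Let $\sigma$ be constant and $|A_n|=n$. For $k=1$, summation by parts gives

$$
t_n=\sigma\Big((n+1)\epsilon_n+\sum_{i>n}\epsilon_i\Big).
$$

Since $\epsilon_n$ is non-increasing, this tends to zero uniformly when $\sum_n\sup_\theta\epsilon_n(\theta)<\infty$. Similarly, $\epsilon_n=O(n^{-s})$ gives $t_n=O(n^{k-s})$ for $k<s$. These are the forms quoted in the Introduction, valid for $k\le m$.

## 6 Extension to Markov Jump Processes

Let $Q(\theta)$ be the rate matrix of an irreducible, non-explosive jump process, and put $\lambda(\theta,x)=-Q(\theta,x,x)$. Suppose that the off-diagonal entries satisfy Assumption A. Let $\tau$ be the first return to $z$ after leaving it, and define $w$, $w_A$ and $\nu_\theta$ with time integrals in place of sums. Then Theorems 2 and 3 hold as stated, with no bound on the rates.

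Their proofs use the dynamics through Proposition 2, so we check that result. Its construction now gives an absorbing jump process on the finite set $D$, with rate matrix $\tilde Q(\theta)$. On a compact parameter interval, choose a constant $\Lambda\ge2\max_{\theta,\,x\in A'}\lambda(\theta,x)$. Set $K=I+\tilde Q/\Lambda$ and divide the reward by $\Lambda$. This uniformization changes neither the expected reward nor its decomposition according to the range.

The off-diagonal entries of $K$ satisfy (2.1). So do the diagonal entries, since

$$
|K^{(i)}(x,x)|\le\sigma(x)^i\lambda(\theta,x)/\Lambda\le\sigma(x)^iK(x,x).
$$

Section 3 therefore applies. The only other changes are that $w(\theta,\mathbf 1)=1/(\lambda(\theta,z)\pi(\theta,z))$ and $w_n(\theta,\mathbf 1)\ge1/\lambda(\theta,z)$, where $\lambda(\cdot,z)$ is positive and $m$ times continuously differentiable.

## 7 Examples

### 7.1 Exponential Backoff

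A transmitter is either idle (state $z$), or in backoff stage $k\ge0$ with channel state $c\in\{0,1\}$. From $z$ it moves to $(0,0)$ or $(0,1)$ with equal probabilities. In state $(k,c)$ it attempts a transmission with probability $2^{-k}$. An attempt fails with probability $p_c$, which raises the stage to $k+1$, and a success leads to $z$. In each step that does not end at $z$, the channel state flips independently with probability $\theta\in(1/4,3/4)$. We take $1/4\le p_0<p_1<1/2$ and a bounded reward.

Stage $k$ is reached in a cycle with probability between $p_0^k$ and $p_1^k$, and it lasts $2^k$ steps on average. The chain is thus positive recurrent, but for $s\ge1$,

$$
\mathbb E_z^\theta\tau^s\ge\sum_k(2^sp_0)^k .
$$

The second moment is always infinite. Any prescribed moment above the first is infinite when $p_0$ is close enough to $1/2$. Every transition between states other than $z$ has absolute score at least one, so (1.2) fails for $f=\mathbf 1$.

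Assumption A holds for all $m$, with $\sigma(z)=0$ and $\sigma=4$ elsewhere. Let $A_n$ consist of $z$ and the stages $k<n$, and put $\rho=2p_1<1$. Then $N_n=8n$ and $\epsilon_n=O(\rho^n)$ uniformly in $\theta$. By Theorem 3(c), $\alpha$ is infinitely differentiable and

$$
\alpha^{(l)}-\alpha_n^{(l)}=O(n^l\rho^n),\qquad l\ge1.
$$

In stage $k$ we have $N(R_j)\le8(k+1)$, so the hypothesis of Theorem 2(c) also holds.

For $0\le f\le1$, the functions $v(k,c)=2^k/(1-\rho)$ and $V(k,c)=p_1^{-k}$ satisfy (4.6). With $q_n=\mathbb P_z^{\theta_0}(T<\tau)\le p_1^n$, Proposition 3 gives the computable bound

$$
|w'(\theta_0,f)-w_n'(\theta_0,f)|\le2^nq_n\Big(\frac{32n}{1-\rho}+\frac{16}{(1-\rho)^2}\Big).
$$

### 7.2 Sharpness of the Conditions

Let $\Theta=(-1/2,1/2)$ and $\theta_0=0$.

**Theorem 4.** *Each of the following occurs for some affine family $P(\theta)$ satisfying Assumption A with $\sigma\equiv2$, some bounded reward, and some truncation sets with $|A_n|=n$.*

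*(a) We have $\sup_\theta\epsilon_n(\theta)=O(1/n)$, $\alpha\equiv1$, and $\pi(\cdot,z)$ is continuously differentiable, yet $\alpha_n'(0)\to14/101$.*

*(b) For a given $s>1$, we have $\sup_\theta\epsilon_n(\theta)=O(n^{-s})$ and $\liminf_nn^{s-1}|\alpha'(0)-\alpha_n'(0)|>0$.*

*(c) For a given sequence $b_n\downarrow0$ with $\sum_nb_n=\infty$, we have $\sup_\theta\epsilon_n(\theta)=O(b_n)$, and $\alpha$ is not differentiable at $0$.*

*(d) For a given sequence $b_n\downarrow0$ with $\log b_n=o(n)$, we have $\epsilon_n(0)=O(b_n)$, and $X$ is not positive recurrent for any $\theta>0$.*

*Proof.* The first three examples are built from two components.

A *trap* of mean $\ell$ is a state that moves to $z$ with probability $1/\ell$ and otherwise stays put.

A *gate* of width $a$ and sign $\pm$ is a copy of $\{-a+1,\dots,a-1\}$ that is entered from $z$ at $0$. Inside it, the chain steps up with probability $(1\pm\theta)/2$ and down otherwise. Level $-a$ is identified with $z$, and level $a$ with a trap. Put $t=\operatorname{artanh}\theta$. By the gambler's ruin formulas, the trap is reached with probability $(1\pm\tanh(at))/2$. The mean time spent in the gate is $a\tanh(at)/\tanh t\le a^2$, with value $a^2$ at $\theta=0$.

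Given $\delta_i\in(0,1]$ for $i\ge1$, let block $i$ consist of a trap $y_i$ of mean $2\cdot16^i$ and a gate of width $2^i$ and sign $+$ leading to it. The gate is entered from $z$ with probability $\delta_i16^{-i}$. All unused probability at $z$ is placed on a self-loop. The expected time per cycle at $y_i$ is then

$$
\delta_i\big(1+\tanh(2^it)\big),
$$

and the expected time per cycle in its gate is at most $\delta_i4^{-i}$.

List $z$ first and then the blocks in order, with the trap last in each block. Let $A_n$ consist of the first $n$ states, and let $J=J(n)$ be the first block not contained in $A_n$. Write $U(\theta)$ for the expected time per cycle in the traps $y_1,y_2,\dots$, and $W(\theta)$ for that in the gates. Let $U_n$ and $W_n$ be their truncated versions.

Blocks communicate only through $z$, so $U_n$ is the sum of the trap times for $i<J$. Block $i$ ends at position $O(2^i)$ of the list. By (5.1), the increments of $W_n$ over block $i$ therefore have derivatives of total absolute value $O(2^i\delta_i4^{-i})$. It follows that $W$ is continuously differentiable and that, uniformly in $\theta$,

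$$
\epsilon_n+|W'-W_n'|=O\Big(\sum_{i\ge J}\delta_i\Big). \tag{7.1}
$$

(a) Take $\delta_i=2^{-i}$. Add to block $i$ a second gate leading to $y_i$, with width $2^{i-1}$, sign $-$, and entrance probability $2\delta_i16^{-i}$. Add also a trap $y_0$ of mean $8$, listed second, which is entered directly from $z$ with probability $(3-\theta)/8$. The self-loop at $z$ has probability above $1/4$, so $\sigma\equiv2$ remains valid. The argument for (7.1) is unchanged. Since $n=O(2^J)$, we get $\epsilon_n=O(1/n)$ uniformly.

The trap times now telescope. With $l=J-1$,

$$
U_n(\theta)=\sum_{i=1}^{l}\Big[2^{-i}\big(1+\tanh(2^it)\big)+2^{1-i}\big(1-\tanh(2^{i-1}t)\big)\Big]=3(1-2^{-l})+2^{-l}\tanh(2^lt)-\theta .
$$

Thus $U(\theta)=3-\theta$, whereas $U_n'(0)=0$ for every $n$. The mean cycle length $w(\theta,\mathbf 1)=1+W(\theta)+2(3-\theta)$ is continuously differentiable. Also $W(0)=\frac32\sum_{i\ge1}8^{-i}=3/14$, so $w(0,\mathbf 1)=101/14$.

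Let $r$ equal $0$ at $y_0$, $2$ at the other traps, and $1$ elsewhere. For $n\ge2$,

$$
\alpha_n(\theta)=1+\frac{U_n(\theta)-(3-\theta)}{w_n(\theta,\mathbf 1)} .
$$

Letting $n\to\infty$ gives $\alpha\equiv1$. At $\theta=0$ the numerator tends to zero and has derivative $1$, while $w_n'(0,\mathbf 1)=W_n'(0)-1$ is bounded. Hence $\alpha_n'(0)\to1/w(0,\mathbf 1)=14/101$.

(b) Use the original blocks with $\delta_i=2^{-si}$, and let $r$ be the indicator of the traps. Then

$$
\alpha=\frac U{1+W+U},\qquad\alpha'=\frac{(1+W)U'-UW'}{(1+W+U)^2},
$$

and the same formulas hold for the truncations. Here $n$ is of exact order $2^J$. By (7.1), $\epsilon_n$ and the errors in $U$, $W$ and $W'$ are all $O(n^{-s})$. However,

$$
U'(0)-U_n'(0)=\sum_{i\ge J}2^{(1-s)i}
$$

is of exact order $n^{1-s}$. The coefficient of $U'$ in $\alpha'$ is positive, which proves (b).

(c) After rescaling, we may assume that $b_1\le1$. Use the original blocks and the reward from (b), with $\delta_i=b_{2^{i+2}}-b_{2^{i+3}}$, omitting any block for which $\delta_i=0$. Block $i$ ends before position $2^{i+2}$, so $n<2^{J+2}$. By (7.1), $\epsilon_n=O(b_{2^{J+2}})=O(b_n)$. By Cauchy condensation,

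$$
\sum_i2^i\delta_i\ge\frac12\sum_{j\ge1}2^j\sum_{i\ge j}\delta_i=\frac12\sum_{j\ge1}2^jb_{2^{j+2}}=\infty .
$$

Fatou's lemma now shows that, as $\theta\to0$,

$$
\frac{U(\theta)-U(0)}\theta=\sum_i\delta_i\frac{\tanh(2^it)}{\tanh t}\to\infty .
$$

Since $U=\alpha(1+W)/(1-\alpha)$ and $W$ is differentiable, $\alpha$ cannot be differentiable at $0$.

(d) Let $S=\{0,1,\dots\}$, $z=0$, $r=\mathbf 1$ and $A_n=\{0,\dots,n-1\}$. Put $\ell_0=1$ and $\ell_k=1+4^k(b_k-b_{k+1})$ for $k\ge1$. From $k$, the chain moves to $k+1$ with probability $(1+\theta)/(4\ell_k)$, moves to $0$ with probability $(3-\theta)/(4\ell_k)$, and otherwise stays put.

The expected time per cycle at $k$ is $\ell_k((1+\theta)/4)^k$. Hence $\epsilon_n(0)=2b_n+O(4^{-n})=O(b_n)$. For $\theta>0$, we have $w(\theta,\mathbf 1)\ge b_n(1+\theta)^n$ for every $n\ge1$, and the right-hand side tends to infinity. ∎

## References

Aldous, D. J. (1990). The random walk construction of uniform spanning trees and uniform labelled trees. *SIAM Journal on Discrete Mathematics*, 3:450–465.

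Anantharam, V. and Tsoucas, P. (1989). A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 8:189–192.

Broder, A. (1989). Generating random spanning trees. In *30th Annual Symposium on Foundations of Computer Science*, 442–447.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Dürrenberger, P., Gupta, A., and Khammash, M. (2019). A finite state projection method for steady-state sensitivity analysis of stochastic reaction networks. *Journal of Chemical Physics*, 150:134101.

Glynn, P. W. and L'Ecuyer, P. (1995). Likelihood ratio gradient estimation for stochastic recursions. *Advances in Applied Probability*, 27:1019–1053.

Glynn, P. W. and Olvera-Cravioto, M. (2019). Likelihood ratio gradient estimation for steady-state parameters. *Stochastic Systems*, 9. arXiv:1707.02659.

Mahdian, S. and Glynn, P. W. (2025). A linear algebraic truncation algorithm with a posteriori error bounds for computing Markov chain equilibrium gradients. arXiv:2501.06266.

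Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11:11–14.

O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65:109–120.

Owen, J. A. and Horowitz, J. M. (2023). Size limits the sensitivity of kinetic schemes. *Nature Communications*, 14:1280. arXiv:2112.07777.

Rhee, C.-H. and Glynn, P. W. (2023). Lyapunov conditions for differentiability of Markov chain expectations. *Mathematics of Operations Research*, 48. arXiv:1707.03870.

Thiede, E., Van Koten, B., and Weare, J. (2015). Sharp entrywise perturbation bounds for Markov chains. *SIAM Journal on Matrix Analysis and Applications*, 36. arXiv:1410.1431.

Zygmund, A. (1945). Smooth functions. *Duke Mathematical Journal*, 12:47–76.
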